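# Optimal bounds on correlation transfer in nonlinear integrate-and-fire neurons with bounded leak

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation–rate relationship was derived for the leaky integrate-and-fire (LIF) neuron, but real membranes are nonlinear. We determine how far it extends, for one-dimensional integrate-and-fire cells with white noise inputs and long counting windows. At every firing rate and interspike variability, the LIF cell has the largest correlation susceptibility among cells whose leak and refractory period are at least its own. It has the smallest among cells whose leak is at most its own and whose "dead time" is at most its refractory period. For the exponential integrate-and-fire model, under a condition on the reset, the dead time is at most the refractory period plus the spike upstroke. An example shows that no positive lower bound holds if the dead time is ignored. We deduce that the known low rate curve is the asymptotically exact ceiling for the first class, and we give geometric mean bounds for heterogeneous pairs at finite input correlation.

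---

Neurons that share inputs fire correlated spikes, and the fraction of the input correlation that reaches their outputs grows with firing rate [1]. Shea-Brown, Josić, de la Rocha and Doiron [2] analyzed this effect for LIF cells. They obtained its low and high rate asymptotics and a geometric mean law for heterogeneous pairs. From numerical results for the quadratic model, they argued that linear subthreshold dynamics are not essential. Later studies found that the dynamics matter considerably [3–6]. The closest to ours is that of Vilela and Lindner [3], who compared three models at equal rate and coefficient of variation (CV). They found numerically that either the leaky or the quadratic cell can transfer more correlation, depending on the regime. For general dynamics, the fluctuation–response inequality [7] bounds the susceptibility by one, and there are exact response identities involving the subthreshold voltage [8]. We know of no earlier result that gives the range of the susceptibility over a class of nonlinear cells with prescribed spike statistics.

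In this letter we adopt the matching procedure of [3] and solve this extremal problem under a one-sided bound on the leak. The LIF cell is the unique extremizer, at every noise level. Its susceptibility is therefore an optimal lower bound for one infinite-dimensional class of neurons and an optimal upper bound for another. The lower bound allows spike-generating currents, which enter through a dead time, and we construct cells showing that such a correction is necessary. We then evaluate the bounds at low rates and derive consequences for heterogeneous pairs beyond linear response.

*Model* – Two uncoupled cells obey
$$dV_i=[f_i(V_i)+\mu_i]\,dt+\sigma_i\,dW_i,\qquad W_i=\sqrt{1-c}\,B_i+\sqrt c\,B, \tag{1}$$
where $B_1,B_2,B$ are independent Brownian motions. We drop the index when discussing one cell. On reaching $V_T$ a cell spikes, and it restarts from $V_R<V_T$ after a refractory period $\tau_r\ge0$. Throughout, $V_R$ and $V_T$ are finite, $\sigma>0$, $f$ is locally Lipschitz on $(-\infty,V_T]$, and $\liminf_{V\to-\infty}(f+\mu)>0$. Interspike intervals then have moments of all orders.

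We call $-f'(V)$ the *leak*. Inequalities for $f'$ are meant almost everywhere on $(-\infty,V_T]$. Time is measured in units of a reference membrane time constant, so that the LIF cell has $f=-V$. For a cell with firing rate $\nu$, the **correlation susceptibility** [1,2] is
$$S=\frac{\sigma^2\,(d\nu/d\mu)^2}{\nu\,CV^2}. \tag{2}$$
To first order in $c$, spike counts in long windows have correlation coefficient $\rho=c\sqrt{S_1S_2}$.

*First passage calculations* – In the variable $x=\sqrt2\,V/\sigma$, Eq. (1) becomes $dX=b(X)dt+\sqrt2\,dW$ with $b'=f'$. Write $r$ and $\theta$ for the reset and threshold, and set
$$z(x)=\int_0^\infty e^{-\int_0^u b(x-v)\,dv}\,du,\qquad n(x)=\int_{\max(x,r)}^{\theta}e^{-\int_x^y b}\,dy. \tag{3}$$
By standard first passage theory [9], $\int_x^\theta z$ is the mean time to threshold from $x$, and $n(x)dx$ is the mean time spent in $dx$ during one passage from $r$ to $\theta$. The function $z$ is positive, bounded and $C^1$. It is a phase response curve at finite noise, in the spirit of [10].

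Differentiation gives $z'=1-bz$ and $n'=bn-\mathbf 1_{x>r}$. Thus $g=nz$ satisfies
$$g'=n-z\,\mathbf 1_{x>r},\qquad g(-\infty)=g(\theta)=0. \tag{4}$$

Let $m=\int n=\int_r^\theta z$ and $M_p=\int nz^p$. By Itô's formula the passage time is $\mathcal T=m-\sqrt2\int_0^{\mathcal T}z(X)\,dW$, so its variance is $2M_2$. If a constant is added to $b$, the derivative of $m$ with respect to that constant is
$$-\int_r^\theta\!dy\int_{-\infty}^y(y-x)\,e^{-\int_x^yb}\,dx=-M_1,$$
as one sees by writing $y-x=\int_x^y dv$. Therefore
$$\nu=\frac1{m+\tau_r},\qquad CV^2=2\nu^2M_2,\qquad S=\nu\,\frac{M_1^2}{M_2}. \tag{5}$$

For the LIF cell, translate $x$ so that $b=-x$. The inputs $(\mu,\sigma)$ then correspond bijectively to pairs $r<\theta$, and $z$ equals
$$Z(x)=\int_0^\infty e^{xu-u^2/2}\,du.$$
This is the ratio of the standard Gaussian distribution function to its density. It increases from $0$ to $\infty$ and satisfies $Z'=1+xZ$. As $x\to-\infty$, $Z\sim1/|x|$ and $Z'\sim1/x^2$.

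The coordinate $s(y)=\int_0^yZ$ therefore ranges over all of $\mathbb R$. Let $\beta_p=E[Z(\xi)^p\mid\xi<y]$, with $\xi$ standard Gaussian, and regard it as a function of $s$. With $s_T=s(\theta)$, Fubini's theorem gives
$$M_p=\int_{s_T-m}^{s_T}\beta_p\,ds. \tag{6}$$
Each $\beta_p$ is strictly increasing and tends to $0$ at $-\infty$. Direct integration gives $\beta_1=Z'/Z=dZ/ds$. As $s\to\infty$, we have $\beta_1\sim\sqrt{2\ln s}$ and, by l'Hôpital's rule, $\beta_2\sim s$.

At fixed $m$, then, $M_2$ increases continuously from $0$ to $\infty$ with $s_T$. So for all $\nu>0$, $CV>0$ and $0\le d<1/\nu$, exactly one input makes the LIF cell with refractory period $d$ fire with these statistics (uniqueness is due to [11]). We denote its susceptibility by $\Sigma(\nu,CV,d)$. This is a continuous function, and it is the quantity studied in [2].

*Dependence of correlations on the subthreshold dynamics.* – A refractory cell ignores its input, and a cell on the upstroke of a spike nearly does. To treat the two together, let $\mathcal D$ be the set of $x$ such that $z(x)<z(y)$ for some $y\le\min(x,r)$. Define the **dead time**
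$$\tau_d=\tau_r+\int_{\mathcal D}n. \tag{7}$$
We show below that $\tau_d=\tau_r$ whenever $f$ is nonincreasing. Our main result has three parts.

**Theorem 1.** *Fix $\nu>0$, $CV>0$ and $0\le d<1/\nu$, and consider cells with this rate and CV.*

*i) If $f'\ge-1$ and $\tau_d\le d$, then $S\ge\Sigma(\nu,CV,d)$.*

*ii) If $f'\le-1$ and $\tau_r\ge d$, then $S\le\Sigma(\nu,CV,d)$.*

*iii) There are cells with $|f'|\le1$ and $\tau_r=0$ for which $S$ is arbitrarily small.*

*In i) and ii), equality holds exactly when $f'\equiv-1$ and $\tau_r=d$. The same comparisons with the LIF cell hold for every $M_p$ with $0<p<2$.*

Part i) requires neither monotonicity nor convexity of $f$. The bound on the leak enters the proof through the following elementary estimate, which is in the spirit of Gaussian comparison under a curvature bound [12]. Put
$$\psi(\zeta)=Z'(Z^{-1}(\zeta))=1+\zeta Z^{-1}(\zeta)>0.$$

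**Lemma 1.** *If $f'\ge-1$, then $z'\le\psi(z)$. If $f'\le-1$, then $z'\ge\psi(z)$. In either case, equality at $x$ forces $b'=-1$ on $(-\infty,x]$.*

*Proof.* In the first case $b(x-v)\le b(x)+v$ for $v\ge0$. Eq. (3) then gives $z(x)\ge Z(-b(x))$, with equality only if $b(x-v)=b(x)+v$ for all $v\geq0$. Hence $-b\le Z^{-1}(z)$, and $z'=1-bz\le\psi(z)$. In the second case every inequality is reversed. ∎

*Proof of i) and ii).* We compare a cell having $f'\ge-1$ with a second cell, marked by bars, having $\bar f'\le-1$. We assume that their rates and CVs agree and that $\tau_d\le\bar\tau_r$. Taking the second cell to be LIF gives i). Taking the first to be LIF gives ii), since $\mathcal D$ is empty when $z=Z$. By Eqs. (5) and (7),
$$M_2=\bar M_2,\qquad \bar m\le m-\int_{\mathcal D}n. \tag{8}$$

We use the classical test for majorization [13]. For $a\ge0$ let
$$E_a=\{z^2>a\},\qquad N(a)=\int_{E_a}n,\qquad H(a)=\int n\,(z^2-a)_+=\int_a^\infty N,$$
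and put $Q=H-\bar H$. This function is continuous, and it vanishes at $0$ and for large $a$. For $q=p/2\in(0,1)$ and $D\geq 0$ we have $D^q=q(1-q)\int_0^\infty\min(D,a)\,a^{q-2}da$. Hence
$$M_p-\bar M_p=-q(1-q)\int_0^\infty Q(a)\,a^{q-2}\,da. \tag{9}$$
It suffices to prove that $Q^*=\max Q$ is zero. Call $a>0$ a *contact level* if $Q(a)=Q^*$ and $N(a)>0$. If $Q^*>0$, a contact level exists.

*Step 1: time spent near a level.* For $a>0$, let $x_j$ be the finite left endpoints of the components of $E_a$. Define
$$G(a)=\sum_jg(x_j),\qquad w(a)=\frac1{2a\,\psi(\sqrt a)},\qquad \lambda(a)=\liminf_{\epsilon\downarrow0}\frac{N(a)-N(a+\epsilon)}{\epsilon}.$$
At each $x_j$ we have $z^2=a$ and $z'\ge0$. For any $\eta>0$ and small $\epsilon$, the set $\{a<z^2\le a+\epsilon\}$ contains an interval of length $\epsilon/(2\sqrt a\,z'(x_j)+\eta)$ to the right of $x_j$. Summing over finitely many components and passing to the limit gives
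$$\lambda(a)\ \ge\ \sum_j\frac{g(x_j)}{2a\,z'(x_j)}\ \ge\ w(a)G(a), \tag{10}$$
where the second inequality is Lemma 1. A term with $z'(x_j)=0$ counts as infinite.

For the barred cell, $\bar z$ increases strictly from $\bar z(-\infty)=0$. So $\bar E_a$ is either empty or a bounded interval $(\bar x,\bar\theta]$. Since $\bar n(\bar\theta)=0$, the function $\bar N$ is $C^1$ on $(0,\infty)$, and
$$\bar\lambda(a)=\frac{\bar G(a)}{2a\,\bar z'(\bar x)}\ \le\ w(a)\bar G(a). \tag{11}$$
Both sides are zero when $\bar E_a$ is empty.

Let $F=\bar N-N$. The left and right derivatives of $Q$ are $F(a-)$ and $F(a)$, and $F(a-)\le F(a)$ because $N$ is nonincreasing. At a contact level both must therefore vanish. There we also have $\lambda\le\bar\lambda$, since otherwise $Q$ would increase immediately to the right. Eqs. (10) and (11) now give
$$N(a)=\bar N(a)\quad\text{and}\quad G(a)\le\bar G(a)\qquad\text{at every contact level.} \tag{12}$$

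*Step 2: levels reached below the reset.* Let $a_R=\sup_{x\le r}z(x)^2$. Take any $a\in(0,a_R)$, and set $x_*=\inf E_a\in[-\infty,r)$. Every $x>x_*$ outside $E_a$ belongs to $\mathcal D$. If $x_*$ is finite, some $x_j$ lies in $[x_*,r)$, and Eq. (4) gives $g(x_j)=\int_{-\infty}^{x_j}n$. Whether or not $x_*$ is finite, Eq. (8) yields
$$G(a)\ \ge\ \int_{-\infty}^{x_*}n\ \ge\ \bar m-N(a).$$
Eq. (4) also gives $\bar G(a)\le\bar m-\bar N(a)$. Thus
$$G-\bar G\ge F\qquad\text{on }(0,a_R). \tag{13}$$

Now $F$ is the sum of a $C^1$ function and a right-continuous nondecreasing one. By Eqs. (10), (11) and (13),
$$F(a'')\ge F(a')+\int_{a'}^{a''}wF\qquad(0<a'<a''<a_R).$$
So once $F$ is positive, it stays positive on the rest of $(0,a_R)$.

Suppose that $a<a_R$ is a contact level. Since $F(a)=0$, we must have $F\le0$ on $(0,a)$, and hence $Q^*=Q(a)=0$. Moreover, $G(a)=\bar G(a)$ by Eqs. (12) and (13).

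*Step 3: the remaining levels.* Suppose that $a\ge a_R$ is a contact level, so that $E_a\subset(r,\theta]$. Choose finitely many components of $E_a$. Traverse them one after another, each from right to left, with the clock $dt=-n\,dx$. This takes a time $L\le N(a)=\bar N(a)$. Traverse $\bar E_a$ in the same way, starting from $\bar\theta$.

Let $D(t)$ and $\bar D(t)$ be the values of $z^2$ and $\bar z^2$ at time $t$, and put $P(t)=\int_0^t(D-\bar D)$. With $a'=\bar D(t)$, we have
$$\int_0^tD\le a't+H(a'),\qquad \int_0^t\bar D=a't+\bar H(a'),$$
where the equality holds because $\bar D$ decreases. Therefore
$$P(t)\le Q^*\qquad(0\le t\le L). \tag{14}$$

Let $h(t)$ be the current value of $g$ plus the sum of $g(x_j)$ over the components already completed. Then $h\ge g$, all jumps of $h$ are upward, and $h(L)\le G(a)$. Between jumps, Eq. (4) gives $\dot h=D/g-1$. Hence
$$\tfrac{d}{dt}\tfrac12h^2\ge D-h,\qquad \tfrac{d}{dt}\tfrac12\bar g^2=\bar D\,\mathbf 1_{x>\bar r}-\bar g\le\bar D-\bar g.$$
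The difference $u=(h^2-\bar g^2)/2$ thus has $u(0)\ge0$, jumps only upward, and satisfies
$$\dot u\ge\dot P-\kappa u,\qquad \kappa=\frac2{h+\bar g}.$$
The coefficient $\kappa$ is integrable, with a bound that does not depend on the components chosen:
$$\int_0^L\kappa\,dt\le\Gamma=2\int_{\bar E_a}\frac{dx}{\bar z}<\infty.$$

Multiply by the increasing factor $\omega(t)=\exp(-\int_t^L\kappa)$, integrate by parts, and use Eq. (14):
$$u(L)\ \ge\ P(L)-\int_0^L\dot\omega P\,dt\ \ge\ P(L)-(1-e^{-\Gamma})Q^*.$$
Now let the chosen components exhaust $E_a$. Then $L\to\bar N(a)$ and $\bar g(L)\to\bar G(a)$. Also $P(L)\to Q(a)+a[N(a)-\bar N(a)]=Q^*$. We obtain
$$G(a)^2-\bar G(a)^2\ \ge\ 2e^{-\Gamma}Q^*.$$
With Eq. (12), this again gives $Q^*=0$ and $G(a)=\bar G(a)$. The inequalities i) and ii) follow from Eqs. (9) and (5).

*Step 4: equality.* If $M_p=\bar M_p$ for some $p\in(0,2)$, then $Q\equiv0$ and $N\equiv\bar N$. So $m=\bar m$, the refractory periods agree, and $\sup z=\bar z(\bar\theta)$.

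Every $a\in(0,\bar z(\bar\theta)^2)$ is now a contact level, with $G=\bar G>0$ and $\lambda\le\bar\lambda$. This forces equality throughout Eqs. (10) and (11). By Lemma 1, $\bar b'\equiv-1$, and $b'=-1$ on a half-line $(-\infty,x_0]$ with $z(x_0)=\sup z$. Since $z'(x_0)=\psi(z(x_0))>0$, we must have $x_0=\theta$. Both cells are therefore LIF cells. The converse follows from the uniqueness of the matched LIF cell. ∎

*Proof of iii).* We give a rapidly driven perfect integrator a rarely visited hyperpolarized well. Let $K$ be large, $0\le\gamma\le K/\sqrt3$ and $r=0$, and take
$$b(x)=\begin{cases}K,&x\ge0,\\ x+K,&-K-\gamma\le x\le0,\\ -x-K-2\gamma,&x\le-K-\gamma.\end{cases}$$
Choose $\theta$ so that $\int_0^\theta z=1/\nu$. For $x\le0$ put $\varphi(x)=e^{-\int_x^0b}$ and $\Phi(x)=\int_{-\infty}^x\varphi$, so that $z=\Phi/\varphi$ and $n=n(0)\varphi$. On the second and third pieces, respectively,
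$$\varphi=e^{[(x+K)^2-K^2]/2},\qquad \varphi=e^{\gamma^2-K^2/2-(x+K+2\gamma)^2/2}.$$

Thus $\varphi\le e^{Kx/2}$ on $[-K,0]$, and $\int_{-\infty}^{-K}(1+|x|)\varphi=O(K^2e^{-K^2/6})$. It follows that $z(0)\le3/K$. Since $z'=1-Kz$ for $x>0$, we have $z\le3/K$ there as well. Hence $\theta\ge K/(3\nu)$ and $n(0)=(1-e^{-K\theta})/K\sim1/K$. Uniformly in $\gamma$,
$$M_1\le\frac3{K\nu}+n(0)\int_{-\infty}^0|x|\,\varphi=O(1/K).$$

At $\gamma=0$, Eq. (3) gives $z\le\int_0^\infty e^{-u^2/4}du=\sqrt\pi$ for $x\le 0$, so $M_2\le\sqrt\pi M_1\to0$. At $\gamma=K/\sqrt3$, the interval $[-K,-K+1]$ contributes $n(0)\int\Phi^2/\varphi$ to $M_2$. This is at least a constant times $K^{-1}e^{K^2/6}$, which diverges. By continuity, some intermediate $\gamma$ gives $M_2=CV^2/(2\nu^2)$ exactly. That cell has the prescribed rate and CV, and $S=O(K^{-2})$. ∎

The dead time therefore cannot be omitted from i). For the usual models, however, it can be bounded directly from $f$.

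**Lemma 2.** *Suppose that $f$ is nonincreasing below $V_R$, and that $f\le f(V_R)$ on $[V_R,V_U]$ for some $V_U\in[V_R,V_T]$. If $V_U=V_T$, then $\tau_d=\tau_r$. If instead $f+\mu$ is positive and nondecreasing on $[V_U,V_T]$, then*
$$\tau_d\le\tau_r+t_U,\qquad t_U=\int_{V_U}^{V_T}\frac{dV}{f(V)+\mu}.$$

*Proof.* Let $x_U$ correspond to $V_U$. If $x\le x_U$ and $y\le\min(x,r)$, then $b(x-v)\le b(y-v)$ for all $v\ge0$. Eq. (3) gives $z(x)\ge z(y)$, so $\mathcal D\subset(x_U,\theta]$. In the second case, Eq. (3) also gives $n\le1/b$ on that interval. ∎

Consider the exponential model [14], $f=-V+\Delta e^{(V-V_S)/\Delta}$ with $\Delta>0$, which has $f'>-1$. Assume that $V_R\le V_S$ and $f(V_R)+\mu>0$. Let $V_U\ge V_S$ solve $f(V_U)=f(V_R)$, and set $t_U=0$ if $V_U\ge V_T$. Provided that $\tau_r+t_U<1/\nu$, we find at every noise level
$$S_{\rm exp}>\Sigma(\nu,CV,\tau_r+t_U). \tag{15}$$
Once the noise-free upstroke time $t_U$ is counted as refractory, the spike-generating current strictly raises the susceptibility at matched rate and CV. For example, $V_R=V_S-10\Delta$ and $\mu\ge V_S-5\Delta$ give $t_U\le\int_{2.5}^\infty du/(e^u-u-5)<0.22$.

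When the leak is bounded on both sides, we obtain the complete range of $S$.

**Corollary 1.** *Let $0<k_1\le k_2$ and $\nu\tau_r<1$. Over all cells with $k_1\le-f'\le k_2$ and given $\nu$, $CV$ and $\tau_r$, the values of $S$ form exactly the interval*
$$\big[\,\Sigma(\nu/k_2,CV,k_2\tau_r),\ \ \Sigma(\nu/k_1,CV,k_1\tau_r)\,\big].$$

*Proof.* Lemma 2 gives $\tau_d=\tau_r$. Rescaling time leaves $S$ and $CV$ unchanged, so Theorem 1 supplies both bounds. By continuity of $\Sigma$, the cells $f=-kV$ with $k_1\le k\le k_2$ fill the interval. ∎

*Explicit bounds and the low rate limit.* – A weaker version of i) has a closed form. For the LIF cell, $e^{-t}Z(X_t)$ is a bounded martingale up to time $\mathcal T$, so $Ee^{-\mathcal T}=Z(r)/Z(\theta)$. Eq. (6) gives $M_1=Z(\theta)-Z(r)$, and clearly $M_2\le Z(\theta)M_1$. Hence
$$\frac{M_1^2}{M_2}\ge1-Ee^{-\mathcal T}\ge E\frac{\mathcal T}{1+\mathcal T}\ge\frac{m^2}{m+E\mathcal T^2},$$
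where the last step is the Cauchy–Schwarz inequality. With $\chi=1-\nu d$, every cell in i) therefore satisfies
$$S\ \ge\ \frac{\nu\chi^2}{\nu\chi+\chi^2+CV^2}. \tag{16}$$
Without dead time this reads $S\ge\nu/(\nu+1+CV^2)$, which tends to one at high rates and fixed CV.

At low rates, Ref. [2] used Kramers' theory to obtain $S\approx\nu(2\alpha-1/\alpha)^2$, where $\nu=\alpha e^{-\alpha^2}/\sqrt\pi$. To leading order this is $4\nu\ln(1/\nu)$. The same curve governs both of our classes.

**Corollary 2.** *As $\nu\to0$, the supremum of $S$ over all cells with $f'\le-1$ and rate $\nu$ is*
$$(4+o(1))\,\nu\ln(1/\nu).$$
*For fixed $CV$ and $d$, the minimum of $S$ over all cells with $f'\ge-1$, $\tau_d\le d$ and rate $\nu$ is*
$$(4+o(1))\,\frac{\nu\ln(1/\nu)}{\max(1,CV^2)}.$$

*Proof.* By Theorem 1, with $d=0$ for the first claim, we need only evaluate Eq. (6) as $m\sim1/\nu\to\infty$. Passing to subsequences, we may assume that $s_T$ is bounded above or tends to infinity.

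Suppose that $s_T$ is bounded above. Then $M_2\le Z(\theta)^2$ is bounded. Since $\beta_1/Z\to1$ at $-\infty$, we have $\beta_2\ge\beta_1^2\ge\eta Z\beta_1$ on the range of integration, for a constant $\eta>0$. Hence $M_2\ge\eta[Z(\theta)^2-Z(r)^2]/2\ge\eta M_1^2/2$, and $S=O(\nu)$.

Suppose that $s_T\to\infty$, and put $\ell=\min(m,s_T)$. The region $s<0$ contributes at most $Z(0)$ to $M_1$ and $Z(0)^2$ to $M_2$. The asymptotics of $\beta_1$ and $\beta_2$ then give
$$M_1\sim\ell\sqrt{2\ln s_T},\qquad 2M_2\sim\ell\,(2s_T-\ell).$$
Thus $S/\nu\sim4\ell\ln s_T/(2s_T-\ell)$. This expression is at most $4\ln m$, because $(\ln s)/s$ decreases for $s>e$.

At fixed CV we have $2M_2\sim CV^2m^2$. This forces the second case, with $\ell/m\to\min(1,CV)$ and $\ln s_T\sim\ln m$. The second claim follows, and the choice $CV=1$ shows that the upper bound in the first is attained asymptotically. ∎

In summary, at low rates and to leading order, no cell with a leak of at least one exceeds the Kramers curve, whatever its input. No cell with a leak of at most one, bounded dead time and fixed $CV\le1$ falls below it.

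*Heterogeneous pairs at finite input correlation.* – The comparison of all the moments $M_p$ also yields bounds beyond linear response. Start both cells from reset, and let $\rho$ be any limit point, as $t\to\infty$, of the correlation coefficient of their spike counts in $[0,t]$. Define
$$S^{(p)}=\frac{(\nu M_p)^{2/p}}{\nu M_2},\qquad\text{so that } S^{(1)}=S.$$

**Corollary 3.** *For any two cells and $0<c<1$,*
$$c\sqrt{S_1^{(1-c)}S_2^{(1-c)}}\ \le\ \rho\ \le\ c\sqrt{S_1^{(1+c)}S_2^{(1+c)}}. \tag{17}$$
*A cell satisfying i) may be replaced by its matched LIF cell on the left, and a cell satisfying ii) may be so replaced on the right. Two identical cells satisfying i) obey $\rho\ge cS\ge c\,\Sigma(\nu,CV,d)$.*

*Proof.* Let $z_i(t)=z_i(X_i(t))$, set to zero while the cell is refractory. Let $R_i(t)$ be the expected time to the next spike, given the current state. By Itô's formula the spike count $C_i$ satisfies
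$$C_i(t)-\nu_it=\sqrt2\,\nu_i\int_0^tz_i\,dW_i+\nu_i\,[R_i(t)-R_i(0)].$$
The last term is bounded in $L^2$, since the interspike intervals have a finite third moment. The renewal theorem gives $Ez_i(t)^p\to\nu_iM_{p,i}$. Consequently $\rho$ is a limit point of
$$\frac{c\;t^{-1}\int_0^tE[z_1z_2]\,dt'}{\sqrt{\nu_1M_{2,1}\,\nu_2M_{2,2}}}.$$

We now use the hypercontractive inequality of Nelson and its reverse, due to Borell [15]. For nonnegative functionals $Y_i$ of Brownian motions $W_i$ with correlation $c$, they state that
$$\|Y_1\|_{1-c}\|Y_2\|_{1-c}\le E[Y_1Y_2]\le\|Y_1\|_{1+c}\|Y_2\|_{1+c},$$
where $\|Y\|_p=(EY^p)^{1/p}$. Taking $Y_i=z_i(t')$ proves Eq. (17). The replacements follow from Theorem 1 with $p=1\mp c$. For identical cells, $z_1(t')$ and $z_2(t')$ are independent and identically distributed given $B$, so $E[z_1z_2]\ge(Ez_1)^2$. This gives $\rho\ge cS$. ∎

Both sides of Eq. (17) reduce to the law $\rho=c\sqrt{S_1S_2}$ of [2] as $c\to0$. We do not claim that they are optimal at fixed $c>0$, and it remains open whether the LIF pair is exactly extremal there.

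Our results concern long counting windows and white noise. They do not cover the quadratic model, whose leak is unbounded at hyperpolarized voltages, and for which both orderings occur numerically [3]. Within these limits the bounds require no fit of $\mu$ or $\sigma$ when $f$ is decreasing. Since $f$ can be measured from dynamic current–voltage curves [16], the range of its slope, together with a cell's rate, CV and refractory period, gives a direct test of the one-dimensional description of correlation transfer.

---

**References**

[1] J. de la Rocha, B. Doiron, E. Shea-Brown, K. Josić and A. Reyes, Nature **448**, 802 (2007).

[2] E. Shea-Brown, K. Josić, J. de la Rocha and B. Doiron, *Universal properties of correlation transfer in integrate-and-fire neurons*, arXiv:q-bio/0703037.

[3] R. D. Vilela and B. Lindner, Phys. Rev. E **80**, 031909 (2009); arXiv:0912.2336.

[4] A. K. Barreiro, E. Shea-Brown and E. L. Thilo, Phys. Rev. E **81**, 011916 (2010); arXiv:0907.3924.

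[5] A. Abouzeid and B. Ermentrout, Phys. Rev. E **84**, 061914 (2011); arXiv:1101.1919.

[6] S. Hong, S. Ratté, S. A. Prescott and E. De Schutter, J. Neurosci. **32**, 1413 (2012).

[7] A. Dechant and S.-i. Sasa, Proc. Natl. Acad. Sci. USA **117**, 6430 (2020).

[8] B. Lindner, Phys. Rev. Lett. **129**, 198101 (2022); arXiv:2204.00549.

[9] S. Karlin and H. M. Taylor, *A Second Course in Stochastic Processes* (Academic Press, 1981), Ch. 15.

[10] J. T. C. Schwabedal and A. Pikovsky, Phys. Rev. Lett. **110**, 204102 (2013).

[11] R. D. Vilela and B. Lindner, J. Theor. Biol. **257**, 90 (2009).

[12] D. Bakry and M. Ledoux, Invent. Math. **123**, 259 (1996).

[13] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities* (Cambridge University Press, 1934).

[14] N. Fourcaud-Trocmé, D. Hansel, C. van Vreeswijk and N. Brunel, J. Neurosci. **23**, 11628 (2003).

[15] E. Nelson, J. Funct. Anal. **12**, 211 (1973); C. Borell, Math. Z. **180**, 225 (1982).

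[16] L. Badel *et al.*, J. Neurophysiol. **99**, 656 (2008).
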